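# Tolerance of Coordinate-Descent Diffusion to Mismatch Among Networked Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much the agents of a coordinate-descent diffusion network may differ if the network is to remain stable for every pattern of missing gradient entries. A lone agent tolerates every pattern, and so does a network of identical quadratic risks. We show that the admissible mismatch among the Hessians is positive but, in the worst case, exponentially small in the dimension $M$, and we find the exponent exactly. At condition number $\kappa$, the tolerance is $\chi(\kappa)^{-M/2+o(M)}$, where $\chi$ is Specht's ratio. Beyond it, two agents can make a network diverge, whatever its topology and however small its step-sizes. When entries are missing independently at random, the same networks have unbounded high-order error moments. The proof also gives the exact exponential rate at which Gauss–Seidel steps in arbitrary order can amplify errors.

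## I. Introduction and Related Work

Suppose that each of $N$ agents holds a strongly convex, twice continuously differentiable risk $J_k(w)$, and that all risks are minimized at the same $w^o\in\mathbb R^M$. In the coordinate-descent diffusion strategy of Wang, Zhang, Ying, and Sayed [1], agent $k$ runs

$$
\begin{aligned}
\phi_{k,i-1}&=\sum_{\ell}a_{1,\ell k}\,w_{\ell,i-1}\\
\psi_{k,i}&=\phi_{k,i-1}-\mu_k\Gamma_{k,i}\widehat{\nabla J}_k(\phi_{k,i-1})\\
w_{k,i}&=\sum_{\ell}a_{2,\ell k}\,\psi_{\ell,i}.
\end{aligned}\tag{1}
$$

Here $A_1=[a_{1,\ell k}]$ and $A_2=[a_{2,\ell k}]$ are left-stochastic, $\mu_k>0$ is a step-size, and $\widehat{\nabla J}_k$ approximates the gradient. The *mask* $\Gamma_{k,i}$ is a diagonal matrix of zeros and ones that marks the available gradient entries. In [1], the masks have independent Bernoulli entries, and the second- and fourth-order error moments are proved stable for small step-sizes.

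Is the randomness needed? Entries may also go missing because of a schedule or a recurring fault. If all risks are quadratic with the same Hessian $H$, no pattern can cause divergence at small step-sizes, because each step is non-expansive in the $H$-weighted norm. If the Hessians differ but nothing is missing, the Euclidean norm plays the same role. Neither argument applies when masks and mismatch occur together.

Let $\varepsilon^\star(M,\kappa)$ be the largest relative mismatch that is safe for all masks, in dimension $M$ and at condition number $\kappa>1$. Section II gives the precise definition. Our main result is

$$
\lim_{M\to\infty}\varepsilon^\star(M,\kappa)^{1/M}=\frac1{\sqrt{\chi(\kappa)}},\tag{2}
$$

where

$$
\chi(\kappa)\triangleq\max_{0\le t\le1}\frac{1+t(\kappa-1)}{\kappa^t}=\frac{(\kappa-1)\,\kappa^{1/(\kappa-1)}}{e\ln\kappa}>1.\tag{3}
$$

This constant is Specht's bound on the ratio of the arithmetic to the geometric mean of numbers in $[1,\kappa]$ [2].

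### A. Relation to Relaxation and Projection Methods

An exact coordinate step on a quadratic is an orthogonal projection in a weighted inner product. Unrestricted products of projections onto finitely many subspaces converge in finite dimensions [3]. For affine subspaces the orbits remain bounded [4], [5], a result recently extended in [6], [7]. Summability of the displacements is established in [8]. Invariant convex sets for such projections also underlie the Lipschitz continuity of polyhedral Skorokhod maps and hysteresis operators [9]–[11]. These works provide boundedness and upper bounds.

Our stability proof uses the maximum of quadratic functions from the hysteresis literature [10]; see also [11]. With the worst-case angle at every step, that construction gives an error gain with exponential rate $[(\kappa+1)^2/4\kappa]^{1/2}$. We choose its weights by principal minors, which lowers the rate to $\sqrt{\chi(\kappa)}$.

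The main work is to show that this rate is attained for every $\kappa$. One component of our construction is a circulant version of Oswald's matrix, on which cyclic Gauss–Seidel is logarithmically slow [12]. We use it to rotate a vector with almost no loss. Nearly lossless rotation by projections is also the idea behind the infinite-dimensional counterexamples in [13].

### B. Relation to Diffusion and Scheduled Updates

With full gradients, mean stability of the individual agents implies mean stability of a diffusion network on any topology [14]. The results below show that this protection is lost under scheduled masks.

Scheduled partial updates are known to fail for some nonstationary signals [15], and chaotic relaxation can fail because of outdated information [16]. In our examples the risks are time-invariant. The failure occurs even if the agents average exactly after every step, so that no information is outdated.

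*Notation:* We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_4$ for the $\ell_4$ norm, $\langle x,y\rangle_H=x^{\mathsf T}Hy$, and $\|x\|_H^2=\langle x,x\rangle_H$. The basis vectors are $e_j$. For a set $S$ of coordinates, $x_S$ is a subvector and $H_S$ a principal submatrix. The *hull* of a family of square matrices is the closed convex hull of all their finite products, including $I$. It is closed under multiplication.

## II. Data Model and Assumptions

**Assumption 1 (Connectivity).** The matrix $P=A_2A_1$ is primitive. Its Perron vector $p$ satisfies $Pp=p$ and $\mathbf 1^{\mathsf T}p=1$. □

This covers the adapt-then-combine and combine-then-adapt forms over the strongly-connected networks of [1].

**Assumption 2 (Mismatch).** There are a symmetric matrix $H$ and numbers $\nu>0$ and $0\le\varepsilon<1$ such that, for all $k$ and $w$,

$$
\nu I\le H\le\kappa\nu I,\qquad\|\nabla^2J_k(w)-H\|\le\varepsilon\nu.\tag{4}
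$$

□

Let $s_{k,i}=\widehat{\nabla J}_k(\phi_{k,i-1})-\nabla J_k(\phi_{k,i-1})$ be the gradient noise. Put $\widetilde w_{k,i}=w^o-w_{k,i}$, define $\widetilde\phi_{k,i}$ and $\widetilde\psi_{k,i}$ likewise, and let $\widetilde w_i$ stack the errors of all agents.

The **tolerance** $\varepsilon^\star(M,\kappa)$ is the supremum of those $\varepsilon$ for which every noise-free network satisfying Assumptions 1 and 2, with $\mu_k\le1/\mathrm{Tr}(H)$, has bounded iterates for all masks and initial conditions.

For quadratic risks, with Hessians $H_k$, the noise-free error recursion is linear. We call such a network **destabilizable** if, for some periodic sequence of masks, the transition matrix over one period has spectral radius greater than one. The error then grows exponentially for all initial errors outside a proper subspace. With zero-mean gradient noise, the mean error does the same.

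## III. Main Results: Stability and Instability

For $H>0$, let $\Pi_S$ be the $H$-orthogonal projection onto $\{x:(Hx)_S=0\}$. It changes only the entries in $S$. For one coordinate it is the Gauss–Seidel step

$$
\Pi_j=I-e_je_j^{\mathsf T}H/H_{jj}.
$$

Repeated sweeps over $S$ converge to $\Pi_S$, so $\Pi_S$ lies in the hull of $\{\Pi_j:j\in S\}$. A step with gradient error $b$ is

$$
x\mapsto\Pi_jx+b\,e_j/H_{jj}.\tag{5}
$$

For $H$ as in (4), define

$$
g\triangleq2\sqrt M\left(\frac{\prod_jH_{jj}}{\det H}\right)^{1/2}\le2\sqrt M\,\chi(\kappa)^{M/2}.\tag{6}
$$

To verify the inequality, write $\mathrm{Tr}(H)/M=\nu(1+t(\kappa-1))$. Concavity of the logarithm gives $\det H\ge(\nu\kappa^t)^M$, while $\prod_jH_{jj}\le(\mathrm{Tr}(H)/M)^M$.

**Lemma 1 (Invariant norm).** There is a norm $V$ with $\|x\|_H/g\le V(x)\le\|x\|_H$ such that, for all $x$, $j$, and $b$,

$$
V(\Pi_jx+b\,e_j/H_{jj})\le\max\{V(x),\,|b|/\sqrt{H_{jj}}\}.\tag{7}
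$$

*Proof:* See Appendix A. □

**Theorem 1 (Stability for all masks).** Let Assumptions 1 and 2 hold with $\varepsilon g<1$. Suppose that $\mu_k\le1/\mathrm{Tr}(H)$ and $\|s_{k,i}\|\le\sigma$. Then, for any masks, including masks that depend on the data,

$$
\|\widetilde w_{k,i}\|\le g\max\left\{\sqrt\kappa\max_\ell\|\widetilde w_{\ell,-1}\|,\ \frac{\sigma}{\nu(1-\varepsilon g)}\right\}.\tag{8}
$$

If every coordinate is updated infinitely often somewhere in the network, then also

$$
\limsup_{i\to\infty}\|\widetilde w_{k,i}\|\le\frac{g\sigma}{\nu(1-\varepsilon g)}.\tag{9}
$$

*Proof:* See Appendix A. □

For the converse, we first remove the network from the problem. For quadratic risks, let

$$
Q_{k,j}\triangleq I-e_je_j^{\mathsf T}H_k/(H_k)_{jj},
$$

and let $\mathcal Q$ be the hull of these matrices.

**Lemma 2 (Reduction to exact steps).** Let the risks be quadratic, let Assumption 1 hold, and let $0<\mu_k<2/\|H_k\|$. If $\mathcal Q$ contains a matrix with spectral radius greater than one, then the network is destabilizable.

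*Proof:* See Appendix B. □

A step by a mismatched agent acts as a step with a gradient error, so we need to know how far errors can be amplified. Let $\mathcal R(H)$ be the closed convex hull of all points reachable from zero by steps (5) with $|b|\le1$. Equivalently, it is the smallest closed convex set that contains zero and is invariant under these steps. Put

$$
\mathrm{gain}(H)\triangleq\sup\{\|x\|:x\in\mathcal R(H)\}.
$$

**Theorem 2 (Error amplification).** For every $\kappa>1$,

$$
\lim_{M\to\infty}\ \sup_{I_M\le H\le\kappa I_M}\mathrm{gain}(H)^{1/M}=\sqrt{\chi(\kappa)}.\tag{10}
$$

*Proof:* Lemma 1 gives $\mathrm{gain}(H)\le g$ when $H\ge I$, so (6) yields the upper bound. The lower bound is proved in Appendix C. □

**Theorem 3 (Exact exponent of the tolerance).** Fix $\kappa>1$. For all large $M$, there are two Hessians $H_+,H_-$ that satisfy (4) with $\varepsilon=\chi(\kappa)^{-M/2+o(M)}$ and have the following property. Every network of quadratic risks that satisfies Assumption 1 and contains both Hessians is destabilizable, for all step-sizes $0<\mu_k<2/\|H_k\|$. Consequently,

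$$
\frac{\chi(\kappa)^{-M/2}}{2\sqrt M}\le\varepsilon^\star(M,\kappa)\le\chi(\kappa)^{-M/2+o(M)},\tag{11}
$$

and (2) holds.

*Proof:* See Appendix D. □

We have not optimized the $o(M)$ term, and the construction needs very large $M$. Section IV-C gives an explicit example in moderate dimension.

## IV. Implications and Useful Cases

### A. Topology and Step-Sizes

**Corollary 1 (Only the Hessians matter).** Let the risks be quadratic, let Assumption 1 hold, and let $0<\mu_k\le1/\mathrm{Tr}(H_k)$. The network is destabilizable if, and only if, some finite product of the $Q_{k,j}$ has spectral radius greater than one.

*Proof:* Lemma 2 gives sufficiency. If no such product exists, the joint spectral radius of this finite family is at most one [17]. Hence, for every $\eta>0$, there is a vector norm in which all $Q_{k,j}$ have induced norm at most $1+\eta$ [18]. Each $I-\mu_k\Gamma_{k,i}H_k$ is a convex combination of $I$ and the $Q_{k,j}$. The largest error in that norm therefore grows by at most $1+\eta$ per iteration. Let $\eta\to0$. □

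Reducing the step-sizes or changing the combination weights thus cannot remove the instability. The destabilizing pattern does depend on these choices, and its period may be very long.

### B. Entries Missing at Random

Return to the model of [1], where agent $k$ misses each entry independently with probability $r_k$, and take $0<r_k<1$. The masks are independent of the past and of the current noise. The noise is integrable and has zero conditional mean.

**Corollary 2 (Higher-order moments).** Let the initial error be deterministic.

a) Under the conditions of Theorem 1, every moment of $\|\widetilde w_i\|$ is bounded in $i$.

b) If the network is destabilizable, there is a finite $s_0$ such that $\sup_i\mathbb E\|\widetilde w_i\|^s=\infty$ for all $s>s_0$ and all initial errors outside a proper subspace.

*Proof:* Part a) follows from (8). For b), let one period of the destabilizing pattern have length $T$, probability $\pi_0>0$, and transition matrix $U$ with spectral radius $\rho>1$. Conditioned on the first $t$ periods following this pattern, the mean of $\widetilde w_{tT-1}$ is $U^t\widetilde w_{-1}$. For $s\ge1$, Jensen's inequality gives

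$$
\mathbb E\|\widetilde w_{tT-1}\|^s\ge\pi_0^t\,\|U^t\widetilde w_{-1}\|^s.
$$

Outside a proper subspace, $\|U^t\widetilde w_{-1}\|\ge c\rho^t$ for some $c>0$. Choose $s$ with $\pi_0\rho^s>1$. □

For such networks, the second- and fourth-order stability in [1] does not extend to all moments at any fixed small step-size, even with bounded noise. The order $s_0$ given by this argument can be very large.

### C. MSE Networks with Autoregressive Regressors

The first simulation in [1] uses mean-square-error (MSE) risks with first-order autoregressive regressors. Their Hessians are $H_k=2\Sigma(\alpha_k)$, where $\Sigma(\alpha)$ has entries $\alpha^{|j-l|}$.

**Theorem 4 (Autoregressive regressors).** Let Assumption 1 hold. Let $\alpha_1=\alpha\in(1/2,1)$, $\bar\alpha=\max_k|\alpha_k|<1$, and $\varrho=\max\{\bar\alpha,1/(2\alpha)\}$.

a) The condition $\varepsilon g<1$ of Theorem 1 holds with $H=2\Sigma(\alpha)$ if

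$$
\max_k|\alpha_k-\alpha|<\frac{(1-\bar\alpha)^2(1-\alpha)}{4(1+\alpha)\sqrt M}\,(1-\alpha^2)^{(M-1)/2}.\tag{12}
$$

b) Suppose that $6M^2\varrho^{M-3}\le1-\alpha^2$. The network is destabilizable for all $0<\mu_k<2/\|H_k\|$ if

$$
|\alpha_2-\alpha|\ge8\,(2\alpha)^{2-M}.\tag{13}
$$

*Proof:* See Appendix E. □

At $\alpha=1/\sqrt2$ the exponential rates in (12) and (13) coincide. The threshold is then $2^{-M/2}$ to within a factor $O(\sqrt M)$.

## V. Numerical Illustration

The values below are evaluations of Theorem 4, not simulations. Take two agents with $\alpha_1=1/\sqrt2$ and $\alpha_2=\alpha_1-\Delta$, where $0<\Delta\le\alpha_1$. Both Hessians have condition number below $34$.

For $M\ge30$, the network is destabilizable when $\Delta\ge2^{4-M/2}$. When $\Delta\le2^{-M/2}/(200\sqrt M)$ and $\mu_k\le1/(2M)$, its noise-free error is bounded for all masks.

| $M$ | Stable for all masks if $\Delta\le$ | Destabilizable if $\Delta\ge$ |
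|---|---|---|
| 30 | $2.7\times10^{-8}$ | $4.9\times10^{-4}$ |
| 64 | $1.4\times10^{-13}$ | $3.8\times10^{-9}$ |
| 128 | $2.3\times10^{-23}$ | $8.7\times10^{-19}$ |

In the last row, the destabilizing mismatch is below the resolution of double-precision arithmetic.

## Appendix A: Proofs of Lemma 1 and Theorem 1

### 1) The invariant norm

For each set $S$ of coordinates, define

$$
\omega_S^2=\frac{\det H_S}{\prod_{j\in S}H_{jj}},\qquad u_S=\sqrt{1-\omega_S^2},\qquad m_S=\frac{\sqrt{|S|}\,(1+u_S)}{\omega_S},
$$

with $\omega_\emptyset=1$. Let $j\notin S$, $T=S\cup\{j\}$, $a=e_j/\sqrt{H_{jj}}$, and $c=\|(I-\Pi_S)a\|_H$. The Schur complement formula gives $\omega_T^2=\omega_S^2(1-c^2)$, so $u_T^2=u_S^2+c^2\omega_S^2$. With $n=|S|$, Cauchy–Schwarz gives

$$
\omega_S(m_S+c)\le\sqrt n+\sqrt{n+1}\,u_T.
$$

Therefore

$$
\omega_S^2(m_S^2+2cm_S+1)\le(\sqrt n+\sqrt{n+1}\,u_T)^2+1\le\omega_T^2m_T^2,
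$$

which rearranges to

$$
m_T^2-m_S^2\ge\frac{(1+cm_S)^2}{1-c^2}\ge1.\tag{14}
$$

Let $m\le g$ be the weight of the full set, and put

$$
\Phi(x)=\max_S\{m_S^2+\|\Pi_Sx\|_H^2\},\qquad V(x)=\max_{|S|<M}\frac{\|\Pi_Sx\|_H}{\sqrt{m^2-m_S^2}}.
$$

The term $S=\emptyset$ and (14) give the stated bounds on $V$. Moreover, $V(x)\le1$ exactly when $\Phi(x)\le m^2$.

By homogeneity, it suffices to prove $\Phi(x')\le\Phi(x)$ when $x'$ results from (5) with $|b|\le\sqrt{H_{jj}}$. In that case $|\langle x',a\rangle_H|\le1$.

Let $S$ be a largest set attaining $\Phi(x')$, and suppose that $j\notin S$. Comparison with the empty set gives $\|(I-\Pi_S)x'\|_H\le m_S$. Hence $|\langle\Pi_Sx',a\rangle_H|\le1+cm_S$, and (14) yields

$$
\|\Pi_Sx'\|_H^2-\|\Pi_Tx'\|_H^2=\frac{\langle\Pi_Sx',a\rangle_H^2}{1-c^2}\le m_T^2-m_S^2.
$$

Then $T$ also attains the maximum, a contradiction. So $j\in S$, which gives $\Pi_Sx'=\Pi_Sx$ and $\Phi(x')\le\Phi(x)$. This proves Lemma 1.

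### 2) The uniform bound

Integrating the Hessian between $w^o$ and $\phi_{k,i-1}$ gives

$$
\widetilde\psi_{k,i}=\widetilde\phi_{k,i-1}-\mu_k\Gamma_{k,i}(H\widetilde\phi_{k,i-1}-b_{k,i}),\qquad\|b_{k,i}\|\le\varepsilon\nu\|\widetilde\phi_{k,i-1}\|+\sigma.\tag{15}
$$

This is a convex combination of the identity and of steps (5), since the weights $\mu_k(\Gamma_{k,i})_{jj}H_{jj}$ sum to at most one. Let $v_i=\max_kV(\widetilde w_{k,i})$. Lemma 1 and convexity of $V$ give

$$
v_i\le\max\{v_{i-1},\ \varepsilon g\,v_{i-1}+\sigma/\sqrt\nu\}.
$$

Thus $v_i\le\max\{v_{-1},\sigma/(\sqrt\nu(1-\varepsilon g))\}$, which implies (8).

### 3) The limit

First consider (15) with all $b_{k,i}=0$. Write $x_{k,i}$ for the resulting $\widetilde\phi_{k,i}$ and put $\Delta_{k,i}=\mu_k\Gamma_{k,i}Hx_{k,i-1}$. Define $E_i(z)=\sum_kp_k\|x_{k,i}-z\|_H^2$. If $\Gamma_{k,i}Hz=0$ for all $k$, then $\mu_k\|H\|\le1$ and Jensen's inequality give

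$$
E_i(z)\le E_{i-1}(z)-\sum_kp_k\|\Delta_{k,i}\|^2/\mu_k.\tag{16}
$$

Taking $z=0$ shows that the iterates are bounded and that $\Delta_{k,i}\to0$. Since $P$ is primitive, every limit point has the form $\mathbf 1\otimes z$.

Suppose that such a $z$ is nonzero, and take a late time at which $E_{i-1}(z)$ is small. Updating a coordinate with $(Hz)_j\ne0$ would produce an increment bounded away from zero, which is impossible at late times. So (16) applies and $E_i(z)$ stays small. By induction these coordinates are never updated again, contrary to hypothesis. Hence $x_{k,i}\to0$.

In the general case, start at any time $i_0$. Split the error into the response to its value at $i_0$ and the response to the later $b_{k,i}$. The first part tends to zero. By Lemma 1, the second has $V$-norm at most $\varepsilon g\sup_{i\ge i_0}v_i+\sigma/\sqrt\nu$ at every agent. Letting $i_0\to\infty$ gives

$$
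(1-\varepsilon g)\limsup_iv_i\le\sigma/\sqrt\nu,
$$

and (9) follows. □

## Appendix B: Proof of Lemma 2 and a Pumping Lemma

### 1) Proof of Lemma 2

By continuity, some finite convex combination $C$ of products of the $Q_{k,j}$ has spectral radius greater than one. This radius equals $\limsup_t|\mathrm{Tr}(C^t)|^{1/t}$, so $|\mathrm{Tr}(C^t)|>M$ for some $t$. The matrix $C^t$ is again a convex combination of products. One of them, say $Q$, has $|\mathrm{Tr}(Q)|>M$, and hence has spectral radius greater than one.

Now hold the masks fixed so that only agent $k$ updates, and only in coordinate $j$. Consider the recursion for $\widetilde\phi$. Every other coordinate converges to its $p$-weighted average.

The $N$ copies of coordinate $j$ obey a linear recursion with a convergent input and matrix $P^{\mathsf T}D$. Here $D$ equals the identity except that $D_{kk}=1-\mu_k(H_k)_{jj}\in(-1,1)$. Since $P$ is irreducible, $P^{\mathsf T}|D|$ has spectral radius below one, and so does $P^{\mathsf T}D$.

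The vectors $\mathbf 1\otimes Q_{k,j}x$ are fixed points. It follows that the transition matrix over $t$ such iterations tends to $(\mathbf 1p^{\mathsf T})\otimes Q_{k,j}$.

Concatenate one such block for each factor of $Q$. The resulting matrix tends to $(\mathbf 1p^{\mathsf T})\otimes Q$, so its spectral radius exceeds one for large $t$. The transition matrices for $\widetilde\phi$ and $\widetilde w$ differ by a cyclic permutation of factors and have the same spectral radius. □

### 2) Pumping

The next lemma says that a gradient which can be imposed repeatedly on a coordinate acts as if it were imposed permanently.

**Lemma 3 (Pumping).** Let $j\notin S$ and $T=S\cup\{j\}$, and let $\mathcal K$ be a closed set invariant under $\Pi_S$ and $\Pi_j$. Let $d$ be supported on $T$, with $(Hd)_S=0$ and $(Hd)_j=1$. Let $v$ be supported on $S$, and put $\rho=-(Hv)_j$.

Suppose that $x\in\mathcal K$ satisfies $(Hx)_T=0$. Suppose also that $y+v\in\mathcal K$ for every $y\in\mathcal K$ on the segment from $x$ to $x+\rho d$. Then $x+\rho d\in\mathcal K$.

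*Proof:* Put $y_t=x+t\rho d$. Since $(H(y_t+v))_j=(t-1)\rho$, we have

$$
\Pi_S\Pi_j(y_t+v)=y_{t'},\qquad t'=t+\frac{1-t}{H_{jj}d_j}.
$$

Here $d_j=(H_T^{-1})_{jj}\ge1/H_{jj}$. Starting from $t=0$, the successive values stay in $[0,1]$ and tend to one. □

Write $\mathcal R_S$ for $\mathcal R(H_S)$, padded with zeros. It has three properties.

**(R1)** It is invariant under the hull of $\{\Pi_j:j\in S\}$.

**(R2)** It contains every $x$ supported on $S$ with $|(Hx)_j|\le1$ for all $j\in S$.

**(R3)** Let $v\in\mathcal R_S$, $j\notin S$, and $T=S\cup\{j\}$. Then $\mathcal R_T$ contains the vector $v'$ supported on $T$ with $(Hv')_S=(Hv)_S$ and $(Hv')_j=0$.

Property (R1) follows from the definition. For (R2), run cyclic sweeps with the constant errors $(Hx)_j$.

For (R3), note that translation by a vector $y$ with $(Hy)_S=0$ commutes with the steps (5) in $S$. If such a $y$ lies in $\mathcal R_T$, then $y+\mathcal R_S\subset\mathcal R_T$. Lemma 3 with $x=0$ now gives $\rho d\in\mathcal R_T$, and hence $v'=\rho d+v\in\mathcal R_T$.

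## Appendix C: Lower Bound in Theorem 2

We add coordinates one at a time by (R3). If the current gradient is parallel to the new column of $H$, this multiplies the energy $\|v\|_H^2$ by $H_{jj}\det H_S/\det H_T$. These factors telescope to the determinant ratio in (6).

The difficulty is to turn the gradient toward the next column without losing energy. For this we attach an auxiliary block, the *flywheel*, whose size does not depend on $M$. Fix $0<\zeta\le1/4$ throughout.

### 1) The flywheel

**Lemma 4 (Nearly lossless rotation).** Let $0<\eta<1$, and let $B$ be a power of two. There are a symmetric matrix $G$ with $\|G-I\|\le\zeta$ and $G$-orthogonal planes $W_1,\dots,W_B$ with the following property. If $w,w'\in\bigcup_qW_q$ and $\|w'\|_G\le(1-\eta)\|w\|_G$, then some matrix in the hull of the Gauss–Seidel steps of $G$ maps $w$ to $w'$.

*Proof:* First take $B=1$. For $L$ divisible by four, let $G$ be the circulant of order $L$ with first row

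$$
c_0=1,\qquad c_d=c_{L-d}=\frac{\zeta\sin(\pi d/2)}{4d}\quad(1\le d\le L/2).
$$

Its eigenvalues have the form

$$
1+\frac\zeta4\sum_{1\le d<L/2}\frac{\sin(d(\pi/2+\theta))+\sin(d(\pi/2-\theta))}{d}.
$$

The classical bound $|\sum_{d=1}^D\sin(d\theta)/d|\le2$ gives $\|G-I\|\le\zeta$.

Under cyclic updating, the value assigned at step $t$ obeys $y_t=-\sum_{d=1}^{L-1}c_dy_{t-d}$. So one sweep has the eigenvalue $z^L$ whenever $1+\sum_{d=1}^{L-1}c_dz^{-d}=0$. Put $z=\iota e^{u/L}$, where $\iota^2=-1$. For $|u|\le1$, the left side becomes

$$
1-\frac{\iota\zeta}{4}\sum_{\substack{d<L/2\\ d\text{ odd}}}\frac{e^{-ud/L}-e^{-u(1-d/L)}}{d}=1-\iota\ell u+O(\ell|u|^2),
$$

where

$$
\ell=\frac\zeta4\sum_{\substack{d<L/2\\ d\text{ odd}}}\left(\frac1d-\frac2L\right)\to\infty\quad\text{as }L\to\infty.
$$

Apply Rouché's theorem on the circle $|u+\iota/\ell|=C/\ell^2$, with $C$ a large constant. It gives a root $u=-\iota/\ell+O(\ell^{-2})$.

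The sweep therefore has a real invariant plane $W$ with eigenvalues $e^u$ and $e^{\bar u}$. In a suitable Euclidean norm $|\cdot|$ on $W$, it rotates by an angle asymptotic to $1/\ell$ and scales by $1+O(\ell^{-2})$. The convex hull of one revolution of the orbit of $w$ thus contains the disk of radius $(1-\eta')|w|$, where $\eta'\to0$ as $L\to\infty$.

Every matrix in the hull is non-expansive in $\|\cdot\|_G$. Hence the ratio $\|w\|_G/|w|$ varies over $W$ by a factor of at most $1/(1-\eta')$. Taking $(1-\eta')^2\ge1-\eta$ proves the case $B=1$.

For general $B$, use $I_B\otimes G$ and $W_q=\{h_q\otimes w:w\in W\}$, where the $h_q$ are the columns of a Hadamard matrix. The $B$ components of a vector in $W_q$ have equal norms, and each can be steered separately. □

### 2) The main block

For all large $n$, there is a symmetric circulant $F$ of order $n$, with $I\le F\le\kappa I$ and diagonal entry $a$, such that

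$$
\frac{a^n}{\det F}=\chi(\kappa)^{n-o(n)},\qquad\|(F-aI)e_j\|_4\le4\kappa n^{-1/4}\quad\text{for all }j.\tag{17}
$$

To see this, choose the eigenvalues independently, subject to the pairing $\lambda_t=\lambda_{n-t}$. Let each equal $\kappa$ with probability given by the maximizer in (3), and $1$ otherwise. By the law of large numbers, $a/(\det F)^{1/n}\to\chi(\kappa)$ in probability.

Each off-diagonal entry is a sum of at most $n$ independent centered terms bounded by $2\kappa/n$. Its fourth moment is therefore at most $48\kappa^4/n^2$. By Markov's inequality, the second property holds for one column with probability at least $1/2$. The other columns are cyclic shifts of that one.

Let $F_j$ be the leading $j\times j$ block of $F$.

### 3) Coupling the blocks

Set

$$
K=\frac{4\kappa}{\sqrt\zeta},\qquad\beta=\frac{\zeta}{500\kappa^3},\qquad\Lambda=\frac{4K^2}{\beta},
$$

and choose a power of two $B\ge8\kappa\Lambda^2/\zeta^3$. Next choose a sufficiently small $\tau>0$ for which $m_\ast=1/(\beta\tau)$ is an integer. Then take $G$ from Lemma 4 with $\eta=\tau^2$. Finally, let $n\to\infty$.

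In what follows, the constants in $O(\cdot)$ depend only on $\kappa$ and $\zeta$. In particular, they do not depend on the size of $G$, so this order of choices is consistent.

Split the coordinates of $F$ into $B$ groups of size at most $2n/B$. Choose $G$-unit vectors $f_q\in W_q$. Let the $l$-th column of a matrix $C$ be $cf_q$ when $l$ is in group $q$, where $c=\zeta\sqrt{B/(2n)}$. Then $\|Cx\|_G\le\zeta\|x\|$. Define $H$ by

$$
\|(y,x)\|_H^2=\|y+Cx\|_G^2+x^{\mathsf T}Fx.\tag{18}
$$

Young's inequality gives $(1-2\zeta)I\le H\le(\kappa+3\zeta)I$.

*Level $j$* is the principal subsystem consisting of the flywheel and the first $j$ coordinates of $x$. We describe its states by $(w,x)$, where $w=y+Cx$. The entries of $H(y,x)$ are $Gw$ on the flywheel and

$$
c\langle f_q,w\rangle_G+(F_jx)_l\tag{19}
$$

at a coordinate $l$ of group $q$. Flywheel steps act on $w$ as Gauss–Seidel steps for $G$ and leave $x$ fixed.

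A *move* is a matrix in the hull of the Gauss–Seidel steps at the current level. Moves do not increase the $H$-norm.

Call $\varphi\in\mathbb R^j$ a *profile* if $\varphi^{\mathsf T}F_j^{-1}\varphi=1$ and $\|\varphi\|_4\le Kn^{-1/4}$. Call a state *good* if, for some profile $\varphi$,

$$
w\in\bigcup_qW_q,\qquad\|w\|_G^2=\zeta/\kappa,\qquad\|x-F_j^{-1}\varphi\|\le14\kappa\beta.\tag{20}
$$

A good state has $H$-norm at most $2$, as does every state obtained from it by moves.

### 4) Imitating an external field

Let the entries of $\widehat\varphi\in\mathbb R^j$ be multiples of $\beta/(2\sqrt n)$ with magnitude at most $\Lambda/\sqrt n$. Consider a state of $H$-norm at most $2$, with $w\in\bigcup_qW_q$ and $\|w\|_G^2\ge\zeta/(2\kappa)$. We claim that some move produces a state with $w^+\in\bigcup_qW_q$ and

$$
x^+=x-\tau(F_jx-\widehat\varphi)+O(\tau^2),\tag{21}
$$

$$
\|w^+\|_G^2\ge\|w\|_G^2-2\widehat\varphi^{\mathsf T}(x^+-x)-O(\tau^2).\tag{22}
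$$

The remainder in (21) is measured in Euclidean norm.

Partition the coordinates of $x$ into classes according to their group $q$ and their value $v=\widehat\varphi_l$. There are at most $B(4\Lambda/\beta+1)=O(1)$ classes. Treat each class $\mathcal I$ in two stages.

First, use Lemma 4 to send $w$ to a vector $w'\in W_q$ with

$$
\|w'\|_G=(1-\tau^2)\|w\|_G,\qquad c\langle f_q,w'\rangle_G=-v.
$$

By the choice of $B$, such a vector exists whenever the prescribed squared norm is at least $\zeta/(4\kappa)$.

Second, apply $\exp(-\tau I_{\mathcal I}H)$, where $I_{\mathcal I}$ is the diagonal indicator of the class. This is a move, because $I-(\tau/t)I_{\mathcal I}H$ is a convex combination of $I$ and Gauss–Seidel steps for large $t$. By (19), it changes $x$ by a vector

$$
\Delta=-\tau I_{\mathcal I}(F_jx-\widehat\varphi)+O(\tau^2)
$$

supported on $\mathcal I$. The flywheel state becomes $w'+c(\mathbf 1^{\mathsf T}\Delta)f_q\in W_q$. Its squared norm is at least $\|w'\|_G^2-2\widehat\varphi^{\mathsf T}\Delta$.

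Over all classes, $x$ and $\|w\|_G^2$ change by $O(\tau)$. So the first stage is always possible when $\tau$ is small. Summing over the classes gives (21) and (22).

### 5) Turning one profile into another

Start from a good state with profile $\varphi$. Let $\varphi'$ be a profile with $\varphi^{\mathsf T}F_j^{-1}\varphi'\ge0$. We claim that some move reaches a state with $w\in\bigcup_qW_q$ and

$$
\|w\|_G^2\ge\zeta,\qquad\|x-(1-\zeta)F_j^{-1}\varphi'\|\le6\beta.\tag{23}
$$

Consider the path

$$
\varphi(t)=(1-\zeta t)\frac{(1-t)\varphi+t\varphi'}{\|(1-t)\varphi+t\varphi'\|_{F_j^{-1}}},\qquad0\le t\le1.
$$

The denominator is at least $1/\sqrt2$. So the speed in the $F_j^{-1}$-norm is at most $3$, and $\|\varphi(t)\|_4\le\sqrt2Kn^{-1/4}$. Put $\varphi_m=\varphi(m/m_\ast)$ and $\xi_m=F_j^{-1}\varphi_m$.

Delete the entries of $\varphi_m$ that exceed $\Lambda/\sqrt n$ in magnitude. Their Euclidean norm is at most $\sqrt n\|\varphi_m\|_4^2/\Lambda\le\beta/2$. Round the others toward zero to multiples of $\beta/(2\sqrt n)$. The resulting $\widehat\varphi_m$ satisfies $\|\widehat\varphi_m-\varphi_m\|\le\beta$.

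Apply the moves of part 4 successively with these fields. We verify by induction that the required bound $\|w_m\|_G^2\ge\zeta/(2\kappa)$ persists.

Let $z_m=x_m-\xi_m$. Since $\|I-\tau F_j\|\le1-\tau$ and $\|\xi_{m+1}-\xi_m\|\le3\beta\tau$, equation (21) gives, for small $\tau$,

$$
\|z_{m+1}\|\le(1-\tau)\|z_m\|+5\beta\tau.
$$

Hence

$$
\|z_m\|\le14\kappa\beta(1-\tau)^m+5\beta\le19\kappa\beta.\tag{24}
$$

Split the term $\widehat\varphi_t^{\mathsf T}(x_{t+1}-x_t)$ in (22) into three parts and sum over $t<m$:

$$
\begin{aligned}
2\sum_t\varphi_t^{\mathsf T}(\xi_{t+1}-\xi_t)&\le\|\xi_m\|_{F_j}^2-1,\\
\Big|\sum_t\varphi_t^{\mathsf T}(z_{t+1}-z_t)\Big|&\le95\kappa^{3/2}\beta,\\
\Big|\sum_t(\widehat\varphi_t-\varphi_t)^{\mathsf T}(x_{t+1}-x_t)\Big|&\le(19\kappa^2+2)\beta.
\end{aligned}
$$

The first line follows from convexity of $\|\cdot\|_{F_j}^2$. The second follows by summation by parts, since $\|\varphi_t\|\le\sqrt\kappa$ and the path has Euclidean length at most $3\sqrt\kappa$. The third uses $\|x_{t+1}-x_t\|\le(19\kappa^2+2)\beta\tau$.

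The remainders in (22) total $O(\tau/\beta)$, which is at most $\beta$ for small $\tau$. Consequently,

$$
\|w_m\|_G^2\ge\frac\zeta\kappa+1-\|\xi_m\|_{F_j}^2-240\kappa^2\beta\ge\frac\zeta{2\kappa}+1-\|\xi_m\|_{F_j}^2.\tag{25}
$$

Since $\|\xi_m\|_{F_j}\le1$, the induction continues. At $m=m_\ast$ we have $\|\xi_m\|_{F_j}=1-\zeta$ and $14\kappa(1-\tau)^m\le14\kappa e^{-1/\beta}\le1$. Thus (24) and (25) give (23).

### 6) Adding a coordinate

Let $h\in\mathbb R^j$ be the part of the last column of $F_{j+1}$ above the diagonal, and put

$$
d_j=a-h^{\mathsf T}F_j^{-1}h=\frac{\det F_{j+1}}{\det F_j}\ge1.
$$

If $a-d_j>\zeta$, take $\varphi'=\pm h/\sqrt{a-d_j}$, with the sign required in part 5. This is a profile by (17). Otherwise take $\varphi'=\varphi$. By block inversion,

$$
\gamma_j^2\triangleq\|(\varphi',0)\|_{F_{j+1}^{-1}}^2=1+\frac{(h^{\mathsf T}F_j^{-1}\varphi')^2}{d_j}.
$$

In the first case $\gamma_j^2=a/d_j$. In the second, $1\le\gamma_j^2\le a/d_j\le1+\zeta$. So in both cases

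$$
1\le\gamma_j^2\le\kappa,\qquad\gamma_j^2\ge\frac{a}{(1+\zeta)d_j}.\tag{26}
$$

Move to a state satisfying (23), and extend it as in (R3). The extension preserves $Gw$, and hence $w$. By (19), it replaces $x$ by a vector $x'$ with

$$
F_{j+1}x'=(F_jx,\ -c\langle f_q,w\rangle_G),
$$

where $q$ is the group of the new coordinate. Since $c=O(n^{-1/2})$, for large $n$ we obtain

$$
\|x'-(1-\zeta)F_{j+1}^{-1}(\varphi',0)\|\le7\kappa\beta.
$$

Divide this state by $(1-\zeta)\gamma_j\in[1/2,\sqrt\kappa]$. The vector $(\varphi',0)/\gamma_j$ is a profile, the error is at most $14\kappa\beta$, and the flywheel has squared norm at least $\zeta/\kappa$. A further move shrinks that squared norm to exactly $\zeta/\kappa$, because the hull for $G$ contains both $I$ and $0$. The result is a good state at level $j+1$.

By linearity, (R1), and (R3), we have proved the following. If the reachable set at level $j$ contains $t$ times a good state, then the reachable set at level $j+1$ contains $t(1-\zeta)\gamma_j$ times a good state.

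### 7) Conclusion

Start at $j_0=\lceil\zeta n\rceil$. There the normalized all-ones vector is a profile, so a good state exists. By (R2), its multiple by $1/(2\sqrt{\kappa+1})$ is reachable.

Every good state has Euclidean norm at least $1/(2\sqrt\kappa)$. Iterating part 6, and using $a^{j_0}/\det F_{j_0}\le\kappa^{j_0}$, we obtain

$$
\mathrm{gain}(H)\ge\frac{(1-\zeta)^n(1+\zeta)^{-n/2}\kappa^{-j_0/2}}{4\sqrt{\kappa(\kappa+1)}}\left(\frac{a^n}{\det F}\right)^{1/2}.
$$

The dimension $M$ is $n$ plus a constant, so by (17),

$$
\liminf_{M\to\infty}\mathrm{gain}(H)^{1/M}\ge(1-\zeta)(1+\zeta)^{-1/2}\kappa^{-\zeta/2}\sqrt{\chi(\kappa)}.
$$

Apply this construction with any $\kappa'\in(1,\kappa)$ in place of $\kappa$. For small $\zeta$, the matrix $H/(1-2\zeta)$ lies between $I$ and $\kappa I$, and the rescaling changes the gain by a constant factor. Letting $\zeta\to0$ and then $\kappa'\to\kappa$ proves (10). □

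## Appendix D: Proof of Theorem 3

Fix $\kappa'\in(1,\kappa)$ and $\zeta\in(0,1)$ with $(\kappa'+\zeta)/(1-\zeta)\le\kappa$. By Theorem 2, there are a matrix $H'$ of order $M-1$, with $I\le H'\le\kappa'I$, and a vector $v\in\mathcal R(H')$ with $\|v\|=\chi(\kappa')^{M/2-o(M)}$. Put

$$
\widehat v=\frac v{\|v\|},\qquad u=\frac{\mathbf 1}{\sqrt{M-1}},\qquad\eta=\frac{\sqrt M}{\zeta\|v\|},
$$

and define

$$
H=\begin{bmatrix}H'&\zeta\widehat v\\ \zeta\widehat v^{\mathsf T}&1\end{bmatrix},\qquad H_\pm=H\pm\eta\begin{bmatrix}0&u\\u^{\mathsf T}&0\end{bmatrix}.
$$

These matrices satisfy (4) with $\nu=1-\zeta$ and $\varepsilon=\eta/\nu$. They have the same diagonal, so every step $\Pi_j$ of $H$ is the average of the corresponding steps of $H_+$ and $H_-$. In particular, all $\Pi_S$ lie in $\mathcal Q$.

Let $x^\ast=(-\zeta(H')^{-1}\widehat v,\,1)$, and let $\mathcal K$ be the closure of $\mathcal Qx^\ast$. This set is convex and invariant under $\mathcal Q$.

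On vectors whose last entry is one, convex combinations of the two agents' steps realize (5), for each $j<M$, with any $|b|\le\eta/\sqrt{M-1}$. The first $M-1$ entries of $Hx^\ast$ vanish, and $\mathcal R(H')$ is symmetric. Hence

$$
y=x^\ast-\frac{\eta}{\sqrt{M-1}}(v,0)\in\mathcal K.
$$

Direct calculation gives

$$
\Pi_{\{1,\dots,M-1\}}\Pi_M\,y=\lambda x^\ast,\qquad\lambda=\zeta^2\widehat v^{\mathsf T}(H')^{-1}\widehat v+\frac{\zeta\eta\|v\|}{\sqrt{M-1}}>1.
$$

The range of $\Pi_{\{1,\dots,M-1\}}$ is the line through $x^\ast$. Approximating $y$ by points of $\mathcal Qx^\ast$ therefore gives a matrix in $\mathcal Q$ with eigenvector $x^\ast$ and eigenvalue greater than one. Lemma 2 now applies.

Letting $\kappa'\to\kappa$ sufficiently slowly with $M$ gives the stated $\varepsilon$ and the upper bound in (11). The lower bound follows from Theorem 1 and (6). □

## Appendix E: Proof of Theorem 4

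Part a) follows from the definition of $g$ and the standard facts

$$
\det\Sigma(\alpha)=(1-\alpha^2)^{M-1},\qquad\Sigma(\alpha)\ge\frac{1-\alpha}{1+\alpha}I,
$$

together with the row-sum bound $\|\Sigma(\alpha_k)-\Sigma(\alpha)\|\le2|\alpha_k-\alpha|/(1-\bar\alpha)^2$.

For part b), scaling does not affect the $Q_{k,j}$, so take $H=\Sigma(\alpha)$. Number the coordinates $0,\dots,n$, where $n=M-1$. Define

$$
x^\ast=e_0-\alpha e_1,\qquad d^{(1)}=e_1,\qquad d^{(l)}=\frac{e_l-\alpha e_{l-1}}{1-\alpha^2}\quad(2\le l\le n).
$$

Then $(Hx^\ast)_l=0$ for $l\ge1$. Also, $(Hd^{(j)})_l$ equals zero for $1\le l<j$ and equals $\alpha^{l-j}$ for $l\ge j$. Let $\mathcal K$ be the closure of $\mathcal Qx^\ast$.

Let $\delta$ have the sign of $\alpha_2-\alpha$ and magnitude $4(2\alpha)^{1-n}$. Let $I_1$ be the closed interval between $0$ and $-\delta$, and define the Minkowski sums

$$
I_l=-\sum_{1\le j<l}\alpha^{l-j}I_j.
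$$

Each interval contains zero. Their lengths satisfy $|I_2|=\alpha|\delta|$ and $|I_{l+1}|=2\alpha|I_l|$ for $l\ge2$. Thus $|I_l|=2(2\alpha)^{l-n}$ for $l\ge2$.

Put $\mathcal P_l=x^\ast+\sum_{j>l}I_jd^{(j)}$. We prove by induction that

$$
y\in\mathcal K\cap\mathcal P_l\quad\Longrightarrow\quad y+\sum_{1\le j\le l}I_jd^{(j)}\subset\mathcal K.\tag{27}
$$

*Base case.* For $y\in\mathcal P_1$, we have $y_0=1$ and $(Hy)_1=0$. Moreover, $|y_l|\le6(2\alpha)^{l-n}/(1-\alpha^2)$ for $l\ge2$. The step of agent 2 in coordinate 1 subtracts from $y_1$ the number

$$
(\alpha_2-\alpha)+\sum_{l\ge2}(\alpha_2^{l-1}-\alpha^{l-1})y_l.
$$

The sum has magnitude at most

$$
\frac{6|\alpha_2-\alpha|}{1-\alpha^2}\sum_{l=2}^n(l-1)\bar\alpha^{l-2}(2\alpha)^{l-n}\le\frac{3M^2\varrho^{M-3}}{1-\alpha^2}|\alpha_2-\alpha|\le\frac{|\alpha_2-\alpha|}2.
$$

By (13), the number subtracted has the sign of $\delta$ and magnitude at least $|\delta|$. Convexity of $\mathcal K$ gives (27) for $l=1$.

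*Induction step.* Let $y\in\mathcal K\cap\mathcal P_l$ and $\rho\in I_l$. Choose $v\in\sum_{j<l}I_jd^{(j)}$ with $-(Hv)_l=\rho$. The segment from $y$ to $y+\rho d^{(l)}$ lies in $\mathcal P_{l-1}$. The induction hypothesis therefore verifies the condition of Lemma 3 for $S=\{1,\dots,l-1\}$, so $y+\rho d^{(l)}\in\mathcal K$. One more use of the induction hypothesis proves (27).

Since $|I_n|=2$, we obtain $x^\ast+\rho d^{(n)}\in\mathcal K$ for some $|\rho|\ge1$. The last entry of this vector exceeds one in magnitude. The projection $\Pi_{\{0,\dots,n-1\}}$ preserves that entry, and its range is spanned by $x^{\ast\ast}=e_n-\alpha e_{n-1}$. As in Appendix D, some matrix in $\mathcal Q$ therefore maps $x^\ast$ to $\lambda x^{\ast\ast}$ with $|\lambda|>1$.

Reversing the order of the coordinates preserves every $\Sigma(\alpha_k)$. So another matrix in $\mathcal Q$ maps $x^{\ast\ast}$ to $\lambda x^\ast$. Their product has the eigenvalue $\lambda^2>1$, and Lemma 2 completes the proof. □
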